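# Stability of Tsallis entropy from a single comparison of areas

Claude

*Autonomous unpublished manuscript*

The Tsallis entropy is known to be stable in the sense of Lesche: when two distributions are close, their entropies differ by a small fraction of the maximum, however many states there are. Here, this theorem of Abe is proved by one comparison of areas, which rests on the monotonicity of the $q$-logarithm. The proof treats all entropic indices $q>0$ at once, including the Shannon case $q=1$. It holds for every number of states $W\ge2$ and yields Abe's inequality with the $l^1$-distance halved. The same picture shows that, for deformations of $l^1$-size at most $\delta\le1$, the largest relative change of the entropy occurs in the two-state system. A short derivation of the instability of the Rényi and normalized Tsallis entropies for $q\ne1$ is also included.

## I. INTRODUCTION

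The $q$-exponential distributions are widely used to describe stationary states of complex systems. They can be obtained by maximizing any of three entropies, so a good fit to data does not single out one of the three [1]. For a distribution $p=\{p_i\}_{i=1,\dots,W}$ and an index $q>0$, put

$$\ln_q x=\frac{x^{1-q}-1}{1-q},\qquad c[p]=\sum_{i=1}^W p_i^{\,q}. \tag{1}$$

The entropies in question are the Tsallis entropy [2],

$$S_q^{(T)}[p]=\frac{c[p]-1}{1-q}=\sum_{i=1}^W p_i\ln_q\frac1{p_i}, \tag{2}$$

and the Rényi [3] and normalized Tsallis [4] entropies,

$$S_q^{(R)}[p]=\frac{\ln c[p]}{1-q},\qquad S_q^{(NT)}[p]=\frac{1-1/c[p]}{1-q}. \tag{3}$$

Terms with $p_i=0$ count as zero. At $q=1$, $\ln_q$ means $\ln$ and all three are the Shannon entropy.

Lesche [5] introduced a condition of stability under small deformations of $p$. He showed that the Shannon entropy satisfies it and that the Rényi entropy does not. Abe [1] proved that the Tsallis entropy is stable for every $q>0$, and that the normalized Tsallis entropy with $q\neq1$ is unstable. His stability proof represents the entropy as an integral of an auxiliary functional, bounds that functional in two ways, splits the integral, and optimizes the splitting point. The method was extended to other entropies in Ref. [6].

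Shorter proofs have since appeared. The closest to ours, and the simplest we know that gives Abe's inequality, is that of Naudts [7]. It makes two estimates. The first bounds the entropy difference, term by term, by a sum of functions of $|p_i-p_i'|$. The second bounds this sum by a convexity argument. The same two steps underlie the inequality of Fannes [8] and its extension to $q\le2$ [9]. El Kaabouchi *et al.* [10] gave a brief proof in two cases, using subadditivity and Hölder's inequality for $q<1$ and the mean value theorem for $q>1$. Their constants diverge as $q\to1$, so neither Abe's inequality nor the Shannon case follows. The optimal bound at fixed $W$ is also known. It was obtained for $q=1$ in Ref. [11], for $q>1$ by coupling [12], and for all $q>0$ by majorization [13,14].

In this paper, we show that one estimate is enough. Up to a constant, the entropy is the weight of the histogram of $p$ in a medium whose density decreases with height. A small deformation adds a small area to the histogram, and a region of given area is heaviest when it lies at the bottom. This gives Abe's inequality directly, with no termwise bound, convexity inequality, optimization, or distinction of cases in $q$.

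The ingredients are not new. The integral form of the entropy appears in Refs. [6,7], and the auxiliary functional of Refs. [1,5] is the area of the histogram above a given height. The comparison is the classical bathtub principle [15], whose one-line proof we include. The simplification consists in applying it to the added region as a whole.

Section II recalls Lesche's condition. Section III treats the two unstable entropies, for completeness. Section IV contains the proof of stability, followed by a sharp version, and Sec. V gives concluding remarks.

## II. LESCHE'S STABILITY CONDITION

Throughout, $p$ and $p'$ are distributions on the same $W\ge2$ states, and

$$\|p-p'\|_1=\sum_{i=1}^W|p_i-p_i'|\le2 .$$

Since both are normalized, the probability gained in passing from $p$ to $p'$ equals the probability lost:

$$\sum_{i=1}^W(p_i'-p_i)_+=\sum_{i=1}^W(p_i-p_i')_+=\tfrac12\|p-p'\|_1, \tag{4}$$

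where $(x)_+=\max\{x,0\}$.

Let $C_{\max}$ denote the maximum of a functional $C[p]$ over the distributions on $W$ states. The functional is *stable* [5] if for each $\varepsilon>0$ there is a $\delta>0$, *independent of $W$*, such that

$$\|p-p'\|_1\le\delta\quad\Longrightarrow\quad\frac{|C[p]-C[p']|}{C_{\max}}<\varepsilon . \tag{5}$$

## III. INSTABILITY OF RÉNYI AND NORMALIZED TSALLIS ENTROPIES

In this section $q\ne1$. We use a variant of the counterexamples of Refs. [1,5], arranged so that $q<1$ and $q>1$ are handled together.

All three entropies vanish on $v=(1,0,\dots,0)$. They are maximal on the uniform distribution $u$. For $S_q^{(T)}$ this familiar fact is recovered in Sec. IV, and the other two are increasing functions of $S_q^{(T)}$.

Of the pair $u,v$, call $p$ the one with the smaller value of $c$, and call $r$ the other. Then $M\equiv c[r]/c[p]=W^{|1-q|}$, and the maximum of each entropy is the absolute difference of its values at $p$ and $r$. Fix $0<\tau<1$ and put $p'=(1-\tau)p+\tau r$. Since $p_i'\ge\tau r_i$, we have

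$$\|p-p'\|_1\le2\tau,\qquad \frac{c[p']}{c[p]}\ge\tau^qM. \tag{6}$$

### a. Rényi entropy

Equations (3) and (6) give

$$\frac{|S_q^{(R)}[p]-S_q^{(R)}[p']|}{S^{(R)}_{q,\max}}\ge\frac{\ln(\tau^qM)}{\ln M}\to1\qquad(W\to\infty). \tag{7}$$

### b. Normalized Tsallis entropy

In the same way,

$$\frac{|S_q^{(NT)}[p]-S_q^{(NT)}[p']|}{S^{(NT)}_{q,\max}}\ge\frac{1-(\tau^qM)^{-1}}{1-M^{-1}}\to1\qquad(W\to\infty). \tag{8}$$

As $\tau$ can be arbitrarily small, both entropies violate Eq. (5) for every $\varepsilon<1$.

## IV. STABILITY OF TSALLIS ENTROPY

From now on $q>0$ is arbitrary, and we write $S=S_q^{(T)}$. Define

$$\rho(x)=q\ln_q\frac1x,\qquad g(x)=\int_0^x\rho(y)\,dy=x+x\ln_q\frac1x . \tag{9}$$

The integral is checked by differentiation, and $g(x)\to0$ as $x\to0$. The function $\rho$ is decreasing, and it is nonnegative on $(0,1]$.

### a. Proof of stability

We show that, *for all $q>0$, $W\ge2$ and $0<\tau\le2$, the condition $\|p-p'\|_1\le2\tau$ implies*

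$$|S[p]-S[p']|\le W g(\tau/W)=\tau^q\ln_qW+g(\tau). \tag{10}$$

The equality is immediate from Eqs. (1) and (9), so only the inequality needs proof.

Take a box made of $W$ columns of unit width and unit height, with density $\rho(x)$ at height $x$. Write $|A|$ for the area of a region $A$ and $w(A)$ for its weight. The histogram of $p$ fills the $i$th column up to height $p_i$, so its weight is

$$\sum_{i=1}^W g(p_i)=1+S[p]. \tag{11}$$

Let $E$ be the part of the histogram of $p'$ lying outside that of $p$. Let $B$ be the bottom strip of the box, of height $t=\tau/W\le1$. By Eq. (4), $|E|\le\tau=|B|$. Since $E\setminus B$ lies above height $t$ and $B\setminus E$ lies below it,

$$w(E\setminus B)\le\rho(t)\,|E\setminus B|\le\rho(t)\,|B\setminus E|\le w(B\setminus E). \tag{12}$$

Thus $w(E)\le w(B)$. Weights being nonnegative, we obtain

$$S[p']-S[p]\le w(E)\le w(B)=Wg(\tau/W). \tag{13}$$

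Interchanging $p$ and $p'$ completes the proof of Eq. (10).

To conclude, note that $S_{\max}\ge S[u]=\ln_qW\ge\ln_q2$. Hence, for $\|p-p'\|_1\le\delta\le2$, Eq. (10) with $\tau=\delta/2$ gives

$$\frac{|S[p]-S[p']|}{S_{\max}}\le\Big(\frac\delta2\Big)^q+\frac{g(\delta/2)}{\ln_q2}. \tag{14}$$

The right-hand side does not contain $W$ and tends to zero with $\delta$. Therefore, *the Tsallis entropy is stable for every $q>0$.*

The quantitative statements of Ref. [1] are contained in Eq. (10). Since $g(\tau)=\tau^q(1-q\ln_q\tau)$, the choice $\tau=\|p-p'\|_1$ is exactly Eq. (64) of that paper, and we may now take $\tau$ half as large. After division by $\ln_qW$, the bound tends as $W\to\infty$ to $\tau^q$ for $q\le1$ and to $q\tau$ for $q>1$, which gives Eq. (65) there.

The value of the maximum also follows. Applying Eq. (12) with $E$ an entire histogram and $\tau=1$, we find $1+S[p]\le Wg(1/W)=1+\ln_qW$. So $S_{\max}=\ln_qW$, as used in Sec. III.

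### b. Sharp version

Nothing in this subsection is needed for stability. We show that the optimal bounds result from also counting the region that the histogram loses.

Let $\tau=\frac12\|p-p'\|_1>0$, and let $F$ be the part of the histogram of $p$ lying outside that of $p'$. Then $|E|=|F|=\tau$ and

$$S[p']-S[p]=w(E)-w(F).$$

At least one column loses area, so $E$ is contained in $W-1$ columns. Equation (12), applied within these columns, gives $w(E)\le(W-1)\,g\big(\tau/(W-1)\big)$.

Each piece of $F$ begins at a height $\min\{p_i,p_i'\}\le\sum_j\min\{p_j,p_j'\}=1-\tau$. Stack the pieces in one column so that they fill the heights from $1-\tau$ to $1$. No piece moves down, and so $w(F)\ge g(1)-g(1-\tau)=1-g(1-\tau)$.

Combining the two estimates, and interchanging $p$ and $p'$, we have

$$|S[p]-S[p']|\le\tau^q\ln_q(W-1)+h(\tau), \tag{15}$$

where $h(\tau)=g(\tau)+g(1-\tau)-1$ is the entropy of the two-state distribution $(\tau,1-\tau)$. The right-hand side is the entropy of

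$$\Big(1-\tau,\frac\tau{W-1},\dots,\frac\tau{W-1}\Big), \tag{16}$$

so equality holds between this distribution and $v$. Equation (15) is the optimal bound of Refs. [11–14].

It remains to find the worst value of $W$. Let $0<\tau\le\frac12$ and $z=1/\tau$. Then

$$\frac{h(\tau)}{\tau^q}=\frac{1+(z-1)^q-z^q}{1-q}, \tag{17}$$

which is read as $z\ln z-(z-1)\ln(z-1)$ when $q=1$. Its derivative in $z$ is $\rho(z-1)-\rho(z)>0$. Hence $\tau^q/h(\tau)$ increases with $\tau$, and

$$\frac{\tau^q\ln_q(W-1)+h(\tau)}{h(\tau)}\le\frac{2^{-q}\ln_q(W-1)+h(1/2)}{h(1/2)}\le\frac{\ln_qW}{\ln_q2}. \tag{18}$$

In the last step, the numerator is the entropy of the distribution in Eq. (16) at $\tau=\frac12$, so it is at most $\ln_qW$. The denominator is $h(1/2)=\ln_q2$.

Finally, $h'(\tau)=\rho(\tau)-\rho(1-\tau)\ge0$ for $\tau\le\frac12$. Equations (15) and (18) therefore show that, *for every $q>0$ and $0<\delta\le1$,*

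$$\max_{W\ge2}\ \max_{\|p-p'\|_1\le\delta}\frac{|S[p]-S[p']|}{S_{\max}}=\frac{h(\delta/2)}{\ln_q2}. \tag{19}$$

The maximum is attained at $W=2$ by $p=(1,0)$ and $p'=(1-\delta/2,\delta/2)$. Although Eq. (19) is a short step from the known bound in Eq. (15), we have not seen it stated before.

## V. CONCLUSION

We have derived the stability of the Tsallis entropy, for all $q>0$ and uniformly in $W\ge2$, from the single comparison in Eq. (12). Together with Sec. III, this reproves Abe's result that, for $q\ne1$, the Tsallis entropy is the only stable one of the three. Counting the lost area as well gives the exact form of Lesche's condition: a value $\delta\le1$ serves for a given $\varepsilon$ in Eq. (5) if and only if $h(\delta/2)<\varepsilon\ln_q2$.
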